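# Dictionary Selection from Incomplete Signals: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much of each training signal must be observed in order to select a sparsifying dictionary. The signals are drawn from an arbitrary bounded distribution, and none of them needs to be recoverable from its observed pixels. We fix the accuracy and consider incoherent candidate collections of bounded redundancy. If pixels are erased at any constant rate, an efficient algorithm selects a near-optimal dictionary of $n$ columns from $O(n)$ signals, as with complete data. If only $b$ pixels per signal are seen, selection for $k$-sparse representation becomes possible at $b=\Theta(\sqrt k)$, far below the threshold for recovering a signal. For delocalized columns and $m$ signals, with $m$ above a fixed polynomial, the optimal budget is $\Theta(\sqrt k+k/\log m)$. The sufficiency results extend statistically to dictionary learning. Without incoherence, the threshold rises to $k$, up to a logarithmic factor.**

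## I. Introduction

Sparse representation requires a dictionary that suits the data, and in many applications those data are incomplete. In *dictionary selection*, as formulated by Cevher and Krause [1], one picks $n$ columns from several candidate bases so that $k$ of them approximate a typical signal. With complete training signals, greedy algorithms have guarantees that require no model of the data [1], [2], [3].

Cevher and Krause also apply selection to inpainting, with half of the pixels missing. They describe this version as ill-posed and proceed by assuming that the masks preserve information. That assumption can fail badly. A mask with fewer than $k$ pixels is not injective on any $k$-dimensional subspace. Even a half-rate mask deletes a constant fraction of the finest Haar wavelets entirely. Two lines of work bear on this difficulty.

In *model-based learning*, the signals are assumed to have a prescribed structure. Naumova and Schnass [4] adapt dictionary learning to masks. Nguyen, Soni and Hegde [5] provably recover a dictionary when the sparse codes are random, the columns are spread out, $k$ is below the square root of the dimension, and some complete signals are available. The sufficient conditions of [6] for identifying a signal set ask for more measurements per signal than the dimension of that set.

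In *distribution-free learning*, Gonen et al. [7] show that two pixels per signal suffice for principal component analysis, whose objective depends only on the covariance. Linear prediction from few attributes is studied in [8], and limits on its precision in [9]. These results do not cover objectives in which every signal chooses its own support.

In this paper, we give a distribution-free theory of dictionary selection from masked signals. For fixed accuracy and redundancy, our contributions are the following:

1) If each pixel survives with probability $p$, then $ne^{O(1/p)}$ signals suffice. The columns may be arbitrarily localized, and the bound is independent of the dimension and of $k$ (Theorem 1).
2) With $b$ random pixels per signal, $b=O(\sqrt k)$ suffices. For delocalized columns, the number of signals is a polynomial times $e^{O(k/b)}$ (Theorem 2).
3) The threshold and both exponents are optimal up to constants. Below the threshold, no algorithm attains a constant approximation ratio, even with adaptive masks and unlimited data (Theorem 3).
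4) For coherent collections of $N$ candidates, the threshold lies between $\Omega(k)$ and $O(k\log N)$, and a constant erasure rate can force exponentially many signals (Theorem 4).

Several ingredients come from elsewhere. Unbiased gradients from independent pixel samples follow [8]. Our rounding step, with its ratio $1-O(k^{-1/2})$, follows the treatment of multi-coverage in [10]. The erasure estimator adapts the complex-analytic approach to population recovery [11], [12], including the Möbius map of [12], to linear measurements of real signals. Matching characteristic functions is a classical device in deconvolution [13]. A related square-root phenomenon occurs in the approximate degree of image size testing [14].

Section II defines the problem, and Section III develops a layered form of its objective. Section IV gives the algorithm and its guarantees. Sections V and VI treat lower bounds and coherent collections, and Section VII concludes.

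## II. The masked dictionary selection problem

Let $\Phi=[\phi_1,\dots,\phi_N]\in\mathbb R^{d\times N}$ have unit columns, and let $k\le n\le N$. Signals $y$ are drawn independently from an unknown distribution on the unit ball. Three parameters describe $\Phi$:

- The *redundancy* is $B=\|\Phi\|^2$. For a union of orthonormal bases, it is the number of bases.
- The *isometry constant* $\delta$ is the least number such that all Gram matrices of at most $k$ columns have eigenvalues in $[1-\delta,1+\delta]$. Coherence $\mu$ gives $\delta\le(k-1)\mu$.
- The *localization* is $\nu=d\max_v\|\phi_v\|_\infty^2\le d$. It is constant for the DCT and Hadamard bases.

**Objectives:** With $\Pi_{\mathcal A}$ the projection onto the columns in $\mathcal A$, the variance reduction of [1] is
$$F(\mathcal D)=\mathbb E\max_{\mathcal A\subseteq\mathcal D,\,|\mathcal A|\le k}\|\Pi_{\mathcal A}y\|^2,\qquad \mathrm{OPT}=\max_{|\mathcal D|\le n}F(\mathcal D).$$
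Put $z=\Phi^Ty$, so that $\|z\|^2\le B$ and $|z_v|\le1$. Let $\|z\|_{\mathcal D}^2$ be the sum of the $k$ largest $z_v^2$ with $v\in\mathcal D$; this defines a seminorm. The modular approximation of [1] is $\widehat F(\mathcal D)=\mathbb E\|z\|_{\mathcal D}^2$. Comparing $\Phi_{\mathcal A}\Phi_{\mathcal A}^T$ with $\Pi_{\mathcal A}$ gives
$$(1-\delta)F\le\widehat F\le(1+\delta)F.\tag{1}$$

**Observations:** In the *erasure model*, each pixel is revealed independently with probability $p$. In the *budget model*, a uniformly random set of $b$ pixels is revealed. Masks are known and independent of the signals. Dictionaries are always judged by $F$, that is, on complete signals.

**Constants:** Fix an accuracy $\varepsilon\in(0,1/2)$. The symbol $C$ denotes a quantity bounded by a fixed polynomial in $B/\varepsilon$, which may change between occurrences. In Sections III and IV, $O(\cdot)$ hides only absolute constants.

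## III. Layers in sparse representation

The $k$ largest coefficients of a masked signal cannot be identified. In this section, we replace their sum by an expression that involves no sorting, and show that its components are nearly band-limited.

**A layered approximation:** Set
$$\eta=\varepsilon/7,\quad \Delta=\eta/k,\quad L=\lceil B/\eta\rceil,\quad\gamma=\eta/L,\quad J=\lceil(B+2)^2/\gamma^2\rceil.$$
For $1\le j<L$, let $\ell_j(s)=\min\{\Delta,(s^2-j\Delta)_+\}$ and $\kappa_j=\eta$. Let $\ell_L(s)=(s^2-L\Delta)_+$ and $\kappa_L=B$. Applying $\ell_j$ entrywise, define
$$H(x)=\mathbb E\sum_{j=1}^L\min\{\kappa_j,\langle x,\ell_j(z)\rangle\}$$
on the polytope $\mathcal X=\{x\in[0,1]^N:\sum_vx_v\le n\}$.

*Lemma 1:* Every $\mathcal D$ satisfies $|H(1_{\mathcal D})-\widehat F(\mathcal D)|\le\eta$. Moreover, any $x\in\mathcal X$ can be rounded, without data, to a set with $|\mathcal D|\le n$ and
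$$\mathbb E H(1_{\mathcal D})\ge\Big(1-\frac1{2\sqrt k}\Big)H(x).$$

*Proof:* Fix $y$, and let $\mathcal A$ index the $k$ largest $z_v^2$ in $\mathcal D$, or all of $\mathcal D$ if it is smaller. Then
$$\sum_j\sum_{v\in\mathcal A}\ell_j(z_v)=\sum_{v\in\mathcal A}(z_v^2-\Delta)_+\in\big[\|z\|_{\mathcal D}^2-\eta,\ \|z\|_{\mathcal D}^2\big].$$
In each layer, $\sum_{\mathcal A}\ell_j(z_v)\le\min\{\kappa_j,\sum_{\mathcal D}\ell_j(z_v)\}$. Equality holds for $j=L$, since fewer than $k$ squared coefficients exceed $L\Delta\ge B/k$. For $j<L$, strict inequality requires the $k$th and $(k+1)$st largest squares in $\mathcal D$ to lie in $(j\Delta,(j+1)\Delta)$. This happens in at most one layer, where the gap is at most $\eta$. The first claim follows.

Dependent rounding [15] produces, in linear time, a set with $|\mathcal D|\le n$ whose indicators have means $x_v$ and nonpositive covariances. Fix $j<L$. The sum $S=\sum_{\mathcal D}\ell_j(z_v)$ has mean $M=\langle x,\ell_j(z)\rangle$ and variance at most $\Delta M$. If $M\le\eta$, then
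$$\mathbb E|S-\eta|\le\sqrt{(\eta-M)^2+\eta M/k}\le\eta-M+M/\sqrt k.$$
Hence $\mathbb E\min\{\eta,S\}\ge(1-\frac1{2\sqrt k})M$. If $M>\eta$, apply the same argument to $\eta S/M\le S$. Layer $L$ is linear on $\mathcal X$, so its mean is preserved. ∎

**Bandwidth of the layers:** For $U\ge1$, define the probability density
$$K_U(\omega)=c_0U\Big(\frac{\sin U\omega}{U\omega}\Big)^8.$$
Its Fourier transform is supported on $[-8U,8U]$. If $\omega\sim K_U$, then $\mathbb E(|\omega|+\omega^2)=O(1/U)$. The next lemma is the source of the square root.

*Lemma 2:* There are $1\le T\le C\sqrt k$, $1\le\Gamma\le C$, and signed measures $\rho_j$ on $[-T,T]$ with $\int t^2\,d|\rho_j|\le\Gamma$, such that
$$g_j(s)=\int(1-\cos ts)\,d\rho_j(t)$$
satisfies $|g_j(s)-\ell_j(s)|\le\gamma s^2/(2B)$ for $|s|\le1$. In particular, $\|g_j(z)-\ell_j(z)\|_1\le\gamma/2$.

*Proof:* Let $h(s)=(1-s^2)_+$ and
$$f(s)=\mathbb E_{\omega\sim K_U}\Big[h(\omega)-\frac{h(\omega+s)+h(\omega-s)}2\Big].$$
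Since $h''$ is a finite measure, $t^2\hat h(t)$ is bounded. Fourier inversion therefore writes $f$ in the required form, with frequencies in $[-8U,8U]$ and $\int t^2\,d|\rho|=O(U)$.

We claim that $|f(s)-\min\{s^2,1\}|=O(s^2/U)$. The bracket equals $\min\{s^2,1\}$ at $\omega=0$ and is $4$-Lipschitz in $\omega$, which settles $|s|\ge1/2$. For $|s|<1/2$, the bracket equals $s^2$ when $|\omega|\le1/2$. Its absolute value is always at most
$$s^2+2|s|\,\mathbf 1\{||\omega|-1|\le|s|\}.$$
On $|\omega|>1/2$, both the mass and the density of $K_U$ are $O(1/U)$. This proves the claim.

Thus $a^2f(s/a)$ approximates $\min\{s^2,a^2\}$ with error $O(s^2/U)$. Its frequencies are at most $8U/a$, and $\int t^2\,d|\rho|$ is unchanged. Each $\ell_j$ with $j<L$ is a difference of two such minima with $a\ge\sqrt\Delta$, and $\ell_L$ is $s^2$ minus one of them. Approximate $s^2$ by $2U^2(1-\cos(s/U))$, and take $U$ to be a large multiple of $B/\gamma$. ∎

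## IV. Dictionary selection from masked signals

We use one algorithm for both observation models. They differ only in the following subroutine.

A *layer estimator* with second moment $V\ge1$ turns one masked signal into $J$ random arrays $W^{(1)},\dots,W^{(J)}$ that are independent and identically distributed given $y$. Each array consists of vectors $W_1,\dots,W_L\in\mathbb R^N$. Writing $w_j(y)=\mathbb E[W_j\mid y]$, we require
$$\|w_j(y)-\ell_j(z)\|_1\le\gamma,\qquad\mathbb E\big[\|W_j\|_1^2\mid y\big]\le V.\tag{2}$$
The expectations include the mask, so a single estimate may be very inaccurate.

Let $\psi_j$ be the Bernstein polynomial of degree $J$ for $s\mapsto\min\{\kappa_j,s\}$ on $[-1,B+1]$. Write $\psi_j'(s)=\sum_{r<J}\alpha_{jr}s^r$.

> **Algorithm 1: Masked dictionary selection**
>
> **Input:** $\Phi$, $k$, $n$, a step size $\lambda$, and $m$ masked signals.
>
> **Output:** A dictionary $\mathcal D$.
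>
> 1. Set $x=0$.
> 2. For each signal, run the layer estimator and form
> $$G=\sum_jW_j^{(J)}\sum_{r<J}\alpha_{jr}\prod_{a=1}^r\langle x,W_j^{(a)}\rangle.$$
> Replace $x$ by the Euclidean projection of $x+\lambda G$ onto $\mathcal X$.
> 3. Average the $m$ points at which $G$ was formed, and round by Lemma 1.

In both models, we prove the guarantee
$$\mathbb EF(\mathcal D)\ge\frac{1-\delta}{1+\delta}\Big(1-\frac1{2\sqrt k}\Big)\mathrm{OPT}-\varepsilon.\tag{3}$$

*Theorem 1:* In the erasure model, Algorithm 1 achieves (3) with $m=ne^{C/p}$ signals.

*Theorem 2:* In the budget model with $b\ge C\sqrt k$, Algorithm 1 achieves (3) with $m=(2N)^Ce^{C\nu k/b}$ signals.

In both cases, the number of real-arithmetic operations per signal is polynomial in $d$, $N$ and $1/\varepsilon$. We first prove the step that the theorems share.

*Proposition 1:* Given a layer estimator with second moment $V$, Algorithm 1 achieves (3) with $m=n(2V)^C$ signals.

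*Proof:* Bernstein polynomials preserve concavity, and here their error is at most $(B+2)/(2\sqrt J)\le\gamma$ [16]. By (2), $\langle x,w_j(y)\rangle\in[-1,B+1]$ on $\mathcal X$. Hence
$$\widetilde H(x)=\mathbb E\sum_j\psi_j(\langle x,w_j(y)\rangle)$$
is concave, and $|\widetilde H-H|\le2L\gamma=2\eta$.

Conditional independence gives $\mathbb EG=\nabla\widetilde H(x)$. Expanding the Bernstein form gives $\sum_r|\alpha_{jr}|\le JB2^J$, and so
$$(\mathbb E\|G\|^2)^{1/2}\le G_0:=LJB2^JV^{J/2}.$$
Points of $\mathcal X$ have squared norm at most $n$. By the standard bound for projected gradient ascent [17], the average iterate $\bar x$ satisfies
$$\max_{\mathcal X}\widetilde H-\mathbb E\widetilde H(\bar x)\le\frac n{2\lambda m}+\frac{\lambda G_0^2}2.$$
This is at most $\eta$ for $m\ge nG_0^2/\eta^2$ and $\lambda=\sqrt{n/m}/G_0$. Lemma 1 now gives
$$\mathbb E\widehat F(\mathcal D)\ge\Big(1-\frac1{2\sqrt k}\Big)\max_{|\mathcal D'|\le n}\widehat F(\mathcal D')-7\eta,$$
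and (1) yields (3). ∎

**The erasure estimator:** By Lemma 2, we need to estimate $e^{itz_v}$, which is a product over pixels. Its obvious unbiased estimator can have variance exponential in $t^2$. We deform the product analytically until its estimator has modulus at most one, and then undo the deformation by a contour integral.

*Proof of Theorem 1:* Let $q=p/J$. We can simulate $J$ independent masks of rate $q$, because their union has rate $q'\le p$. Keep each observed pixel with probability $q'/p$, and draw its memberships conditionally on its belonging to some mask. It remains to construct $W$ from one mask $S$ of rate $q$.

Fix a column $v$ and a frequency $t$. For each pixel $l$, put
$$a_l=t\phi_{v,l}y_l,\qquad u_l=e^{ia_l}-1,\qquad u_l(\zeta)=\frac{u_l}{1-\zeta u_l}.$$
Then $\sum_la_l=tz_v$. Each row of $\Phi$ has squared norm at most $B$, so the quantities $E_{v,t}=\sum_la_l^2$ satisfy
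$$\sum_vE_{v,t}\le Bt^2.\tag{4}$$

For $u\ne0$, the inequality $|1+u|\le1$ is equivalent to $\operatorname{Re}(-1/u)\ge1/2$. When $u_l\neq0$, we have $\operatorname{Re}(-1/u_l(\zeta))=1/2+\operatorname{Re}\zeta$. Therefore $u_l(\zeta)$ is analytic for $\operatorname{Re}\zeta>-1/2$, and
$$|1+u_l(\zeta)|\le1\ \text{ if }\operatorname{Re}\zeta\ge0,\qquad|1+u_l(\zeta)/q|\le1\ \text{ if }\operatorname{Re}\zeta=1/q.\tag{5}$$
Also, $u_l(\zeta)-u_l=\zeta u_l^2(1+\zeta u_l(\zeta))$. For $\operatorname{Re}\zeta\ge0$, this gives
$$|u_l(\zeta)-u_l|\le(|\zeta|+2|\zeta|^2)a_l^2.\tag{6}$$

Define
$$Q_{v,t}(\zeta)=\prod_l(1+u_l(\zeta)),\qquad\widehat Q_{v,t}(\zeta)=\prod_{l\in S}(1+u_l(\zeta)/q).$$
Then $\mathbb E[\widehat Q_{v,t}\mid y]=Q_{v,t}$ and $Q_{v,t}(0)=e^{itz_v}$. With $\zeta=1/q+i\omega$, our estimator is
$$W_{j,v}=\operatorname{Re}\iint\Big[1-\frac{\widehat Q_{v,t}(\zeta)+\widehat Q_{v,-t}(\zeta)}2\Big]K_U(-i\zeta)\,d\omega\,d\rho_j(t).\tag{7}$$
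The kernel is entire, and on the strip $0\le\operatorname{Re}\zeta\le1/q$ it satisfies
$$|K_U(-i\zeta)|\le c_0e^{8U/q}|\zeta|^{-8}.\tag{8}$$

*Bias.* Taking expectations in (7) replaces $\widehat Q$ by $Q$. By (5) and (8), Cauchy's theorem moves the contour to $\zeta=i\omega$, where the kernel is the probability density $K_U(\omega)$. Two products of numbers in the unit disk differ by at most the sum of the differences of their factors. Thus (6) gives
$$|Q_{v,t}(i\omega)-e^{itz_v}|\le(|\omega|+2\omega^2)E_{v,t}.$$
Integrating and using (4), we obtain $\|w_j(y)-g_j(z)\|_1=O(B\Gamma/U)$. We choose $U\le C$ to make this at most $\gamma/2$. Together with Lemma 2, this proves the first part of (2).

*Size.* On the contour of (7), we have $|\zeta|\ge1/q\ge1$. Combining (6) with $|e^{ia}-1-ia|\le a^2/2$ gives
$$|1+u_l(\zeta)/q-e^{ia_l/q}|\le4|\zeta|^3a_l^2.$$
Let $A_v=q^{-1}\sum_{l\in S}a_l$. By (5), $\widehat Q_{v,\pm t}$ is within $4|\zeta|^3E_{v,t}$ of $e^{\pm iA_v}$. The bracket in (7) therefore has modulus at most $A_v^2/2+4|\zeta|^3E_{v,t}$.

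The masked signal has norm at most one, so $\sum_vA_v^2\le Bt^2/q^2$. The moduli of the brackets thus sum over $v$ to at most $5Bt^2|\zeta|^3$. By (8),
$$\|W_j\|_1=O(B\Gamma e^{8U/q}).$$
Hence $V=e^{C/p}$, and Proposition 1 applies.

Finally, the integrals need not be evaluated. Draw one $t$ from the law proportional to $t^2\,d|\rho_j|$ and one standard Cauchy variable $\omega$, and reweight the integrand. This preserves both the mean and the size bound. ∎

**The budget estimator:** With $b$ pixels, we can estimate any polynomial of degree $b$ without bias. Lemma 2 shows that degree $C\sqrt k$ is enough.

*Proof of Theorem 2:* Let $b'=\lfloor b/J\rfloor$. By the hypothesis on $b$, we may assume $b'\ge6T$ and $\Gamma2^{-b'}\le\gamma/(2B)$.

Let $P(s)=\sum_rP_rs^r$ be the Taylor polynomial of $g_j$ at zero, of degree $b'$. On $[-1,1]$, we have $|g_j^{(r)}|\le\Gamma T^r$ for all $r\ge0$. Taylor's theorem gives
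$$|P(s)-g_j(s)|\le\Gamma2^{-b'}s^2,\qquad|P^{(r)}(s)|\le\Gamma T^r\Big(1+\frac{T^{b'+1-r}}{(b'+1-r)!}\Big).$$
The last fraction is at most $1$ if $r\le3T$, and at most $e^T\le2^r$ otherwise. Thus $|P^{(r)}|\le2\Gamma(2T)^r$.

A random set of $b$ pixels can simulate $Jb'$ independent uniform indices: draw their pattern of coincidences, and fill it with distinct observed pixels in random order. Use $b'$ indices $l_1,\dots,l_{b'}$ for each array. Given $y$, the variables $X_a=d\,\phi_{v,l_a}y_{l_a}$ are independent, with mean $z_v$ and variance at most $\nu$.

With $e_r$ the elementary symmetric polynomials, define the U-statistic [18]
$$W_{j,v}=\sum_rP_r\frac{e_r(X)}{\binom{b'}r}=\sum_r\frac{P^{(r)}(z_v)}{r!}\,\frac{e_r(X-z_v\mathbf 1)}{\binom{b'}r}.$$
The two expressions agree because both are symmetric and multi-affine, and both equal $P$ on the diagonal. The first is computable and has mean $P(z_v)$, so the bias condition in (2) holds. The terms of the second are orthogonal. Since $r!\binom{b'}r\ge(b'/e)^r$,
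$$\mathbb E[W_{j,v}^2\mid y]\le4\Gamma^2\sum_r\frac{(4eT^2\nu/b')^r}{r!}\le4\Gamma^2e^{C\nu k/b}.$$
Proposition 1 applies with $V=4N^2\Gamma^2e^{C\nu k/b}$. ∎

**Dictionary learning:** The statistical conclusions do not require a finite candidate set.

*Corollary 1:* Let $\mathcal C$ be any class of $d\times n$ dictionaries with unit columns, redundancy at most $B$ and localization at most $\nu$. With probability $0.99$, one can estimate $\widehat F$ within $\varepsilon$ simultaneously on $\mathcal C$ from either

- $dn\,e^{C/p}$ signals in the erasure model, or
- $d(2n)^Ce^{C\nu k/b}$ signals in the budget model with $b\ge C\sqrt k$.

*Proof:* For a fixed $\Phi\in\mathcal C$, the value $\widetilde H(\mathbf 1)$ is within $3\eta$ of $\widehat F$. Expanding $\psi_j$ as in Algorithm 1 gives an unbiased estimator of $\widetilde H(\mathbf 1)$ with second moment at most $(2V)^C$. The function $\widehat F$ is $2\sqrt B$-Lipschitz in $\Phi$ for the operator norm, and $\mathcal C$ has an $\eta/(2\sqrt B)$-net of size at most $(1+4B/\eta)^{dn}$. Apply the median-of-means estimator, with accuracy $\eta$, to every point of this net. ∎

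In particular, a near-best orthonormal sparsifying basis can be learned from $C\sqrt k$ pixels per signal. We make no claim about the time needed to search $\mathcal C$.

## V. Limits of dictionary selection from masked signals

We now show that fewer pixels do not suffice, even for orthonormal candidates and binary images.

*Theorem 3:* For every $\alpha\in(0,1)$ there is $c>0$ with the following property. For every $k$, there are $k\le n\le N\le d\le k/c$, a matrix $\Phi$ with orthonormal columns and $\nu=1$, and finitely many distributions on $\{\pm d^{-1/2}\}^d$, each with $\mathrm{OPT}\ge c$. Suppose that an algorithm adaptively reads at most $b$ pixels from each of $m$ signals, where
$$b\le c\sqrt k\qquad\text{or}\qquad b\le ck/\log(2mk).$$
Then $\mathbb EF(\mathcal D)\le\alpha\,\mathrm{OPT}$ for one of these distributions.

*Proof:* Let $R=\lceil2400/\alpha\rceil$, $n=Rk$ and $N=Rn$. Split the columns into groups $\mathcal G_1,\dots,\mathcal G_R$ of size $n$. One hidden group will concentrate its energy on few coefficients.

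*Coefficient laws.* Put $\sigma^2=1/(8N)$, $s_0^2=2\sigma^2$ and $s_1^2=R\sigma^2$. For $a\in\{0,1\}$, let $\lambda_a$ give mass $\sigma^2/(2s_a^2)$ to each of $\pm s_a$, and the remaining mass to zero. Its characteristic function is
$$\hat\lambda_a(t)=1-\sigma^2(1-\cos s_at)/s_a^2.$$

Let $T=\tau/s_1$, where $\tau$ is a small absolute constant divided by $R$. Thus $T=\Theta_\alpha(\sqrt k)$. Let $\chi$ be smooth and even, equal to one on $[-1,1]$, and supported on $[-2,2]$. The quadratic terms cancel in $\chi(u)(\hat\lambda_0-\hat\lambda_1)(Tu)$, so this function and its first four derivatives are $O(\sigma^2T^2\tau^2)$.

It follows that $\chi(t/T)(\hat\lambda_0-\hat\lambda_1)(t)$ is the Fourier transform of a real function $r$ with
$$\int r=0,\qquad|r(s)|=O\Big(\frac{\sigma^2T^3\tau^2}{1+(Ts)^4}\Big).$$
Our choice of $\tau$ gives $\int|r|\le1/2$ and $\int s^2|r|\le\sigma^2/R^2$. Write $r=r_+-r_-$. Form a law $\pi_0$ from $\lambda_0$ by moving mass from zero to the density $r_-$. Form $\pi_1$ from $\lambda_1$ in the same way, using $r_+$. Then
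$$\hat\pi_0(t)=\hat\pi_1(t)\quad\text{for }|t|\le T.\tag{9}$$

Under hypothesis $g\in\{1,\dots,R\}$, draw $\theta\in\mathbb R^N$ with independent entries, from $\pi_1$ on $\mathcal G_g$ and from $\pi_0$ elsewhere. Under hypothesis $0$, use $\pi_0$ everywhere. We can write $\theta=\theta'+\theta''$ with disjoint supports, where $\theta'$ follows the laws $\lambda_a$ and $\mathbb E\|\theta''\|^2\le1/(8R^2)$. In particular, $\mathbb E\|\theta\|^2\le1/6$.

*Signals.* Take $N$ columns of a Hadamard matrix of order less than $2N$. Stack $R^3$ copies, giving each column of each copy an independent random sign. Call the resulting rows $h_1,\dots,h_d$, and let $\Phi$ be this matrix divided by $\sqrt d$. Given $\theta$, draw independent pixels $y_l=\pm d^{-1/2}$ with probabilities $(1\pm\sin\langle h_l,\theta\rangle)/2$.

Each row is uniform on the sign cube. Given $\theta$, the vector $\Phi^Ty$ is therefore an average of $R^3$ independent vectors of norm at most one, whose common mean $\beta$ has entries
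$$\beta_v=\sin\theta_v\prod_{u\ne v}\cos\theta_u.$$
Hence $\mathbb E\|\Phi^Ty-\beta\|^2\le R^{-3}$. Summing over $g\ge1$, we can fix the signs so that, under each such hypothesis,
$$\mathbb E\|\Phi^Ty-\beta\|^2\le R^{-2}.\tag{10}$$

*Values of dictionaries.* Fix $g\ge1$. The number of nonzero entries of $\theta'$ in $\mathcal G_g$ is binomial with integer mean $k$, so it is at least $k$ with probability at least $1/2$. Also, $\|\theta\|^2\le1/2$ with probability at least $2/3$. When both events occur, these entries have
$$\beta_v^2\ge(1-\|\theta\|^2)\sin^2s_1\ge s_1^2/4.$$
Thus $\mathbb E\|\beta\|^2_{\mathcal G_g}\ge ks_1^2/24=1/(192R)$. Minkowski's inequality and (10) give
$$\mathrm{OPT}\ge\big((192R)^{-1/2}-R^{-1}\big)^2\ge\frac1{400R}.$$
On the other hand, $|\beta_v|\le|\theta_v|$ and $\mathbb E\|\theta'\|_{\mathcal D}^2\le\sigma^2|\mathcal D\cap\mathcal G_g|+ks_0^2$. The same inequality gives, for every $\mathcal D$,
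$$F(\mathcal D)\le\frac1{4R}\cdot\frac{|\mathcal D\cap\mathcal G_g|}n+\frac5{R^2}.\tag{11}$$

*Indistinguishability.* Under hypothesis $0$, some $g$ has $\mathbb E|\mathcal D\cap\mathcal G_g|/n\le1/R$. We pass to hypothesis $g$ by changing the laws of $mn$ coefficients, one at a time.

Fix all other coefficients and the algorithm's random choices. Let $f(s)$ be the expectation of $|\mathcal D\cap\mathcal G_g|/n$ when the coefficient being changed equals $s$. At most $b$ queries on any path of the decision tree depend on $s$. Hence $f$ is a trigonometric polynomial of degree at most $b$.

At the complex argument $s+iu$, the moduli of the two outcome probabilities of such a query sum to $\cosh u$. Therefore
$$|f(s+iu)|\le(\cosh u)^b\le e^{bu^2/2}.$$
Shifting the contour by $|j|/b$ bounds the $j$th Fourier coefficient of $f$ by $e^{-j^2/(2b)}$. By (9), only frequencies $T<|j|\le b$ distinguish $\pi_0$ from $\pi_1$. The total change in expectation is thus zero if $b\le T$, and at most $4mnb\,e^{-T^2/(2b)}$ in general.

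For small enough $c$, either condition of the theorem makes this change at most $1/R$. Then (11) gives $\mathbb EF(\mathcal D)\le6/R^2\le\alpha\,\mathrm{OPT}$. ∎

**Consequences:** Fix bounds on $B$ and $\nu$, and a sufficiently small $\varepsilon$. For $m\ge(2N)^{2C}$, Theorems 2 and 3 show that the worst-case pixel budget for (3) is
$$b=\Theta\Big(\sqrt k+\frac k{\log m}\Big).$$

For erasures with small $p$, apply Theorem 3 with $\alpha=1/4$ and $k=\lceil p^{-2}\rceil$. A mask reveals more than $2pd=O(1/p)$ pixels with probability at most $e^{-1/(3p)}$. Hence $e^{\Omega(1/p)}$ signals are needed, although $n=O(p^{-2})$. The exponent in Theorem 1 therefore has the correct order.

The factor $n$ is needed even with complete data, as one sees from signals that are uniform on a hidden set of $n$ out of many orthonormal columns.

## VI. Dictionary selection for coherent collections

The guarantee (3) weakens as $\delta$ grows. We show that some such loss is unavoidable at a budget of order $\sqrt k$, regardless of computation.

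*Theorem 4:*

(a) For any $\Phi$, a budget of $O(k\log(2N)/\varepsilon^2)$ pixels suffices to achieve $\mathbb EF(\mathcal D)\ge\mathrm{OPT}-\varepsilon$ from finitely many signals.

(b) There is an absolute $c>0$ such that, for all large $k$, some $\Phi$ with $B\le17$ and $d,N=O(k)$ has the following property. Every algorithm that reads at most $ck$ pixels per signal has $\mathbb EF(\mathcal D)\le0.64$ on some distribution with $\mathrm{OPT}=1$.

*Proof of (a):* Fix $\mathcal D$ and let $f(y)=\max_{\mathcal A}\|\Pi_{\mathcal A}y\|^2$, so that $\sqrt f$ is a seminorm. Extend $y$ to the unit vector $\bar y=(y,\sqrt{1-\|y\|^2})$, and let $f$ ignore the last coordinate. For a standard Gaussian vector $g\in\mathbb R^{d+1}$, put
$$P(y)=\mathbb E\big[\langle g,\bar y\rangle^{2t}f(g)\big]\big/\,\mathbb Eg_1^{2t+2}.$$
This is even in the last coordinate of $\bar y$, so it is a polynomial in $y$ of degree at most $2t$.

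Write $g=\xi\bar y+g_\perp$. Reweighting by $\xi^{2t}$ changes $\mathbb E\xi^2$ to $2t+1$ and leaves the law of $g_\perp$ unchanged. Jensen's inequality and a union bound over supports give $\mathbb Ef(g_\perp)\le\mathbb Ef(g)=O(k\log2N)$. By Minkowski's inequality,
$$\big|\sqrt{P(y)}-\sqrt{f(y)}\big|=O\big(\sqrt{k\log(2N)/t}\big).$$
Take $t$ to be a large multiple of $k\log(2N)/\varepsilon^2$. Each monomial of $P$ involves at most $2t$ pixels, so its mean can be estimated to any accuracy. Exhaustive search over $\mathcal D$ completes the proof. ∎

*Proof of (b):* We use the local independence of random parity equations, as in [19].

*Signals.* Take $M=\lceil k/10\rceil$ variables $\xi\in\mathbb F_2^M$ and $k$ linear forms $f_l$, each the sum of three independently chosen variables. A given set of $t$ forms sums to zero only if its $3t$ choices pair up, which has probability at most $(3t/M)^{3t/2}$. For small $c$,
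$$\sum_{1\le t\le ck}(ek/t)^t(30t/k)^{3t/2}<1.$$
We may therefore assume that any $ck$ forms are linearly independent.

Choose random offsets $o_1,\dots,o_{40}\in\mathbb F_2^k$, and define
$$y(g,\xi)_l=k^{-1/2}(-1)^{f_l(\xi)+o_{g,l}},\qquad l\le k.$$
Since $2^Me^{-k/8}\to0$, Hoeffding's inequality lets us fix the offsets so that signals with different $g$ have inner products of modulus at most $1/2$. Distribution $g$ draws $\xi$ uniformly. Any $ck$ of these pixels are independent uniform signs, so the algorithm's output is independent of $g$.

*Columns.* Group $g$ has one column for each form $l$ and each assignment $a$ to its variables. That column has entry $\tau(-1)^{f_l(a)+o_{g,l}}$ at pixel $l$, where $\tau>0$ is small. Each group also has its own *check pixels*, on which all signals vanish:

- For each $l<k$, one check pixel is $+1$ in all columns of form $l$ and $-1$ in all columns of form $l+1$.
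- For each variable and each two consecutive forms $l<l'$ containing it, one check pixel is $+1$ in the columns of $l$ that set the variable to one, and $-1$ in the columns of $l'$ that do so.

All other entries are zero. The $k$ columns of group $g$ consistent with $\xi$ sum to a multiple of $y(g,\xi)$. Thus $\mathrm{OPT}=1$ for $n=8k$. Each check pixel meets at most $16$ columns, so normalizing the columns gives $B\le16+320\tau^2\le17$.

*Values of dictionaries.* For $|\mathcal A|\le k$, let $Z(\mathcal A)$ consist of the vectors in the span of $\mathcal A$ that vanish on all check pixels. It does not depend on $\tau$. Choose columns of $\mathcal A$ whose check parts form a basis for all its check parts. These columns span a complement of $Z(\mathcal A)$, and as $\tau\to0$ they converge to independent vectors supported on check pixels. For small $\tau$, every signal and every $\mathcal A$ therefore satisfy
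$$\|\Pi_{\mathcal A}y\|^2\le\|\Pi_{Z(\mathcal A)}y\|^2+0.05.$$

In any combination of the unnormalized columns that vanishes on the checks, the coefficient sum at form $l$ is independent of $l$ within each group. There are two cases.

- Some such combination has a nonzero sum in a group $g'$. Then $\mathcal A$ consists of exactly one column for each form of that group. The remaining checks force their assignments to agree, so $Z(\mathcal A)$ is spanned by a signal $y(g',\xi')$.
- All these sums vanish. Then every form used requires two columns, so $Z(\mathcal A)$ is supported on at most $k/2$ pixels.

Under distribution $g$, it follows that $F(\mathcal D)\le0.55$ unless $\mathcal D$ contains $k$ columns of group $g$. That can hold for at most $8$ of the $40$ groups. For some $g$, therefore, $\mathbb EF(\mathcal D)\le0.8\cdot0.55+0.2=0.64$. ∎

When $p\le c/2$, an erasure mask reveals more than $ck$ of the first $k$ pixels with probability $e^{-\Omega(k)}$. Near-optimal selection on this collection thus requires $e^{\Omega(k)}$ signals, in contrast to the linear bound of Theorem 1.

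## VII. Conclusions

A good dictionary can be selected from signals that are individually unrecoverable. For incoherent candidates of bounded redundancy and fixed accuracy, a constant erasure rate costs only a constant factor in the number of signals. Selection becomes ill-posed only when the pixel budget falls below order $\sqrt k$. Incoherence, which was used in [1] to make selection computationally tractable, is also what makes these savings possible.

Our results are theoretical, and the sample bounds grow exponentially in a polynomial of $B/\varepsilon$. The optimal dependence on these two parameters remains open, as does an efficient algorithm for the learning problem of Corollary 1.
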